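# Sliced-Wasserstein Flows in High Dimension: Parametric Limits and Thresholds at Even Powers of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein flow is a nonparametric generative model. It minimizes a sliced distance to the data, computed along $M$ fixed random directions, plus $\lambda$ times the negative entropy. We ask which distribution this objective selects when the dimension $d$ is large and $M$ and $1/\lambda$ are polynomial in $d$. We consider targets made of any number of i.i.d. non-Gaussian components, completed by Gaussian coordinates, and prove that the answer is parametric. Each component is replaced by its maximum likelihood fit among the densities $e^{p}$, where $p$ is a polynomial of degree at most $k$, and $k$ is the largest *even* integer with $d^k\ll\min(M,1/\lambda)$. The limit does not change at odd powers of $d$. As a consequence, uniform components first appear in the output at the scale $d^4$ and Laplace components only at $d^6$, although both first differ from a Gaussian in their fourth moment. The sliced loss can fall by a factor of nearly $d^2$ while the output converges to white noise in total variation.

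## 1. Introduction

Implicit generative models produce samples by transporting a simple source measure towards a data distribution $\nu$ on $\mathbb R^d$. Most of them restrict the transport map to a parametric family. The sliced-Wasserstein flow (SWF) of Liutkus et al. (2019) does not. It follows the gradient flow of an entropy-regularized sliced distance over all probability measures, and it sees $\nu$ only through one-dimensional projections.

Two parameters determine the optimum of this problem: the regularization $\lambda$ and the number $M$ of directions, which are drawn once and kept. Liutkus et al. obtain good samples in dimensions 32 and 64, but report that 16000 fixed directions fail entirely in dimension above 1000. They expect millions of directions to be enough. This leads to our question: *for given $M$ and $\lambda$, what distribution does SWF select in high dimension?*

The existing theory does not describe this distribution. For the unregularized dynamics, convergence rates are known for isotropic Gaussian targets (Cozzi & Santambrogio, 2025; Thurin et al., 2026). Other work treats the recovery of discrete measures (Tanguy et al., 2024) or of moments (Bodmann et al., 2016) from projections. Worst-case comparisons between sliced and ordinary Wasserstein distances have exponents that vanish as $d$ grows (Niles-Weed & Shkrob, 2026). Maximum entropy models with prescribed marginals go back to Friedman et al. (1984) and Zhu et al. (1997), but we know of no limit theorem for them with polynomially many random directions.

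There is a natural guess. Typical projections of high-dimensional data are nearly Gaussian (Diaconis & Freedman, 1984). By Chen & Niles-Weed (2020), an error in the $r$-th moment of one component costs about $d^{-r}$ in squared distance along a typical direction. Thresholds at successive powers of $d$ also govern statistical query bounds (Diakonikolas et al., 2017) and random feature regression (Ghorbani et al., 2021). One would therefore expect the output to improve each time $\min(M,1/\lambda)$ passes a power of $d$.

In this study, we identify the limit of the optimum and show that it changes only at even powers. Between $d^k$ and $d^{k+2}$, for even $k$, it is a maximum likelihood fit in a polynomial exponential family of degree $k$. The thresholds are the same for one hidden component and for $d$ independent ones. The odd steps are missing because the optimum can match an odd moment, or raise an even one, with a vanishing mass of outliers. This is the classical non-attainment phenomenon of maximum entropy problems (Junk, 2000; Cover & Thomas, 2006, §12.3; Hauck et al., 2008).

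The main difficulty is the case of fixed directions. We must construct a measure that has nearly the entropy of the parametric fit and yet reproduces $d^{k+2-\eta}$ marginals of $\nu$ to any polynomial accuracy. We do so by making some of the coordinates carry prescribed cumulant tensors, which cancel the errors along the given directions.

## 2. Technical Background

### 2.1. The regularized sliced-Wasserstein problem

We write $\mu(f)=\int f\,d\mu$, and $\theta_\#\mu$ for the law of $\theta\cdot X$ when $X\sim\mu$. Let $\theta_1,\dots,\theta_M$ be independent and uniform on $\mathbb S^{d-1}$, and let $\sigma$ be their empirical measure. We allow $M=\infty$, in which case $\sigma$ is uniform. Set

$$\mathcal S^2(\mu,\nu)=\int \mathcal W_2^2(\theta_\#\mu,\theta_\#\nu)\,\sigma(d\theta),\qquad \mathcal F(\mu)=\tfrac12\mathcal S^2(\mu,\nu)+\lambda\mathcal H(\mu).$$

Here $\mathcal H(\mu)=\int\rho\log\rho$ if $\mu$ has density $\rho$, and $\mathcal H(\mu)=+\infty$ otherwise. As in Liutkus et al. (2019), we minimize over measures on a large ball. Throughout, $\Omega$ is a closed centered ball of radius at least $d$.

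### 2.2. Polynomial exponential families

The standard Gaussian measure in any dimension is denoted by $\gamma$, and $\mathcal K(\mu)=\mathrm{KL}(\mu\,|\,\gamma)$. Fix a law $\pi$ on $\mathbb R^m$ with a density and finite moments of all orders. Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^m$ of degree at most $k$, and define

$$J_k=\sup\{\pi(p):\ p\in\mathcal P_k,\ \gamma(e^p)=1\}.$$

The following facts are essentially known (Junk, 2000; Hauck et al., 2008). All proofs are given in the supplementary document.

**Proposition 1.** *Let $k\ge2$.*

1. *The supremum is attained at a unique $p$. We write $\pi_k=e^p\gamma$.*
2. *If $k$ is even, then $J_{k+1}=J_k$ and $\pi_{k+1}=\pi_k$.*
3. *For every $\varepsilon>0$, there is a law $\rho=e^{q}\mathbf 1_{\{|x|\le R\}}\gamma$, with $q\in\mathcal P_k$ and $R<\infty$, that has the moments of $\pi$ up to degree $k$ and satisfies $\mathcal K(\rho)\le J_k+\varepsilon$.*

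Thus $\pi_k$ maximizes the expected log-likelihood under $\pi$ among all densities whose logarithm lies in $\mathcal P_k$.

## 3. Regularized Sliced-Wasserstein Flows in High Dimension

### 3.1. The equilibrium

SWF is constructed from a minimizing movement scheme. We first record that the iterates of this scheme reach the global optimum, so the optimum is the right object to study.

**Proposition 2.** *Let $\nu$ have a finite second moment and let $\lambda>0$. Then $\mathcal F$ has a unique minimizer $\mu^\star$ among probability measures on $\Omega$. For every $h>0$ and every initial law on $\Omega$, the iterates*

$$\mu_{t+1}\in\arg\min_\mu\Big\{\mathcal F(\mu)+\frac1{2h}\mathcal W_2^2(\mu,\mu_t)\Big\}$$

*converge to $\mu^\star$.*

### 3.2. The high-dimensional limit

We let $d\to\infty$ under the following assumption.

**H1.** *The law $\pi$ on $\mathbb R^m$ is fixed. It has a density, mean zero, identity covariance and finite moments of all orders. In some orthonormal basis, $\nu=\pi^{\otimes n}\otimes\gamma$, where $n=n(d)$ is any sequence with $1\le n\le d/m$.*

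The case $n=1$ is non-Gaussian component analysis, and the case $m=1$, $n=d$ is independent component analysis. We write $x=(x_1,\dots,x_n,x_0)$, with blocks $x_1,\dots,x_n\in\mathbb R^m$ and Gaussian part $x_0$. We compare laws by the smallest expected fraction of these parts on which two samples disagree:

$$\bar{\mathsf d}(\mu,\mu')=\inf_{X\sim\mu,\ X'\sim\mu'}\ \frac1{n+1}\sum_{i=0}^n\mathbb P(X_i\ne X_i').$$

For bounded $n$, convergence in $\bar{\mathsf d}$ is convergence of the whole $d$-dimensional law in total variation.

**Theorem 1.** *Assume H1. Let $k\ge2$ be even, and suppose that $\lambda d^k\to0$ and $M/d^k\to\infty$. Suppose also that one of the following holds:*

- **(a)** *$\lambda d^{k+2}\to\infty$;*
- **(b)** *$M\le d^{k+2-\eta}$ and $\lambda\ge d^{-A}$, for some fixed $\eta,A>0$.*

*Then, in probability over the directions,*

$$\bar{\mathsf d}\big(\mu^\star,\ \pi_k^{\otimes n}\otimes\gamma\big)\to0,\qquad \frac{\mathcal S^2(\mu^\star,\nu)}{\lambda n}\to0 .$$

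In particular, take

$$\lambda=d^{-\alpha},\qquad M=\lceil d^\beta\rceil,\qquad \alpha<\infty,\quad\beta\le\infty,\qquad \alpha\wedge\beta\in(2,\infty)\setminus2\mathbb N. \tag{1}$$

The theorem then applies with $k=2\lfloor(\alpha\wedge\beta)/2\rfloor$. The smaller exponent alone decides the limit. Exact integration over the sphere does not compensate for too much noise, and no polynomial reduction of the noise compensates for too few directions.

The proof gives the same conclusion for any $\mu$ with $\mathcal F(\mu)\le\min\mathcal F+o(\lambda n)$. It also allows $\nu$ to be replaced in the objective by an approximation $\hat\nu$, such as an empirical measure, provided $\mathcal S^2(\hat\nu,\nu)/(\lambda n)\to0$ in probability.

### 3.3. When does the output differ from noise?

Let $m=1$ and $\pi\ne\gamma$. Let $r\ge3$ be the first index for which $\Delta=\pi(x^r)-\gamma(x^r)$ is nonzero, and define

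$$k^\star=\begin{cases}r&\text{if $r$ is even and }\Delta<0,\\ r+1&\text{if $r$ is odd},\\ r+2&\text{if $r$ is even and }\Delta>0.\end{cases}$$

**Corollary 1.** *Assume H1 and (1).*

1. *If $\alpha\wedge\beta<k^\star$, then $\bar{\mathsf d}(\mu^\star,\gamma)\to0$ in probability.*
2. *If $\alpha\wedge\beta>k^\star$, then $\bar{\mathsf d}(\mu^\star,\gamma)$ is bounded away from zero with probability tending to one.*
3. *If $M=\infty$ and $r<\alpha<k^\star$, then $\mathcal S^2(\mu^\star,\nu)=o(d^{\,r-\alpha})\,\mathcal S^2(\gamma,\nu)$.*

In the last regime, the sliced loss at the optimum is smaller than at the Gaussian initialization by a power of $d$, and yet the optimum is asymptotically that same Gaussian. A large decrease of the sliced loss is therefore not, by itself, evidence of learning.

## 4. Examples

The table lists some standardized components, together with the value of $\min(M,1/\lambda)$ at which the output stops being white noise.

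| Component $\pi$ | $r$ | $\Delta$ | Threshold |
|---|---|---|---|
| Exponential | 3 | $2$ | $d^4$ |
| Uniform | 4 | $-6/5$ | $d^4$ |
| $\frac12\mathcal N(-a,1-a^2)+\frac12\mathcal N(a,1-a^2)$, $0<a<1$ | 4 | $-2a^4$ | $d^4$ |
| $\frac12\mathcal N(0,1-a)+\frac12\mathcal N(0,1+a)$, $0<a<1$ | 4 | $3a^2$ | $d^6$ |
| Laplace | 4 | $3$ | $d^6$ |

For one hidden Laplace component, take $M=\infty$ and $\lambda=d^{-6+\varepsilon}$ with $0<\varepsilon<2$. The loss falls by a factor larger than $d^{2-\varepsilon}$, while $\|\mu^\star-\gamma\|_{\rm TV}\to0$.

None of these laws has a polynomial log-density. Hence no choice of exponents in (1) recovers the target, even when it is the uniform measure on a cube.

Images do not satisfy H1, and our statements are asymptotic. They nevertheless indicate a scale for the failure observed with fixed directions: for $d=1024$, the earliest threshold $d^4$ is about $10^{12}$.

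## 5. Conclusion and Future Directions

We have identified the high-dimensional limit of the SWF optimum for targets with independent components. With polynomial resources, the nonparametric objective selects a parametric fit whose degree increases in steps of two. Three questions remain open: (i) the limit inside the critical windows, (ii) the time needed to approach the optimum, and (iii) whether the noiseless flow shows the same thresholds as a function of time.

---

# SUPPLEMENTARY DOCUMENT

Constants $c,C$ may depend on $\pi$, $k$ and auxiliary parameters that are fixed before $d\to\infty$. They never depend on $d,n,M,\lambda$ or the directions. The symbols $o_P$ and $O_P$ refer to the directions, and "w.h.p." means with probability tending to one. We write $\kappa_l$ for cumulants and $\mathrm{He}$ for the monic Hermite polynomials.

For a tensor $T$, $|T|$ is its Euclidean norm. The norm $\|T\|$ is the largest operator norm of a *flattening* of $T$, that is, of a matrix obtained by splitting its indices into two nonempty sets.

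We use three standard facts repeatedly.

- **Gibbs inequality.** $\mu(\phi)\le\mathcal K(\mu)+\log\gamma(e^\phi)$.
- **Hypercontractivity.** On polynomials of bounded degree, all $L^p(\gamma)$ norms with $p<\infty$ are equivalent, uniformly in the dimension.
- **Interior property.** Let $\Phi$ be the vector of nonconstant monomials up to some degree. Its mean under a law with a density and finite moments is interior to the convex hull of the range of $\Phi$. Otherwise, a supporting hyperplane would give a nonconstant polynomial that is almost surely constant.

## 1. Proof of Proposition 1

For $R\le\infty$ and $p\in\mathcal P_k$ with $p(0)=0$, put

$$\mathcal L_R(p)=\pi(p)-\log\int_{|x|\le R}e^p\,d\gamma .$$

This is nonincreasing in $R$, with $\mathcal L_R(0)\ge0$ and $\sup\mathcal L_\infty=J_k$.

Every nonconstant polynomial $q$ exceeds $\pi(q)$ on a nonempty open set. By compactness of the unit sphere in our finite-dimensional space, there are $R_0,\delta>0$ such that $\gamma\{|x|\le R_0,\ q\ge\pi(q)+\delta\}\ge\delta$ for every unit $q$. Hence $\mathcal L_{R_0}(tq)\le-t\delta-\log\delta$ for $t\ge0$. The set $\{\mathcal L_{R_0}\ge0\}$ is therefore compact, and it contains a maximizer $p_R$ of $\mathcal L_R$ for each finite $R\ge R_0$.

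The first-order condition says that $\rho_R\propto e^{p_R}\mathbf 1_{\{|x|\le R\}}\gamma$ has the moments of $\pi$ up to degree $k$. Thus $\mathcal K(\rho_R)=\max\mathcal L_R$, which decreases to some $J'\ge J_k$. A limit point $p$ of $(p_R)$ satisfies $\mathcal L_{R'}(p)\ge J'$ for all finite $R'$. Monotone convergence gives $\mathcal L_\infty(p)\ge J'$, so $J'=J_k$. This proves existence and part 3. Uniqueness follows from the equality case of Hölder's inequality.

If $p$ has odd degree at least three, its leading form is positive on an open cone, so $\gamma(e^p)=\infty$. This proves part 2. ∎

## 2. Proof of Proposition 2

The probability measures on $\Omega$ form a compact set, on which $\mathcal F$ is lower semicontinuous and strictly convex along mixtures. So $\mu^\star$ exists and is unique. Since $\mathcal F(\mu_t)$ is nonincreasing, every limit point $\mu$ of the iterates satisfies

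$$\mathcal F(\mu)\le\mathcal F(\mu')+\frac1{2h}\mathcal W_2^2(\mu',\mu)\quad\text{for all }\mu'. \tag{S1}$$

The density of $\mu$ is positive almost everywhere. Otherwise, mixing in mass $\varepsilon$ spread uniformly on its zero set would make the right side at most $\mathcal F(\mu)+\lambda\varepsilon\log\varepsilon+O(\varepsilon)$.

Now let $\mu'=(1-\varepsilon)\mu+\varepsilon\mu^\star$. Let $\psi_\varepsilon$ be a $c$-concave Kantorovich potential from $\mu'$ to $\mu$ for the cost $|x-y|^2/2$. Since $\psi_\varepsilon^c\le-\psi_\varepsilon$,

$$\tfrac12\mathcal W_2^2(\mu',\mu)\le\varepsilon\,(\mu^\star-\mu)(\psi_\varepsilon).$$

These potentials are uniformly Lipschitz, and $\mu'(|\nabla\psi_\varepsilon|^2)=\mathcal W_2^2(\mu',\mu)\to0$. Positivity of the density gives $\nabla\psi_\varepsilon\to0$ in $L^1(\Omega)$, so the oscillation of $\psi_\varepsilon$ tends to zero. Thus $\mathcal W_2^2(\mu',\mu)=o(\varepsilon)$. By (S1) and convexity, $\mathcal F(\mu)\le\mathcal F(\mu^\star)$. ∎

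## 3. Proof of Theorem 1

We first replace $\mathcal F$ by

$$\mathcal G(\mu)=\mathcal K(\mu)+\frac{\mathcal S^2(\mu,\nu)}{2\lambda}.$$

We then construct a measure for which $\mathcal G$ is at most about $nJ_k$. Finally, we show that every such measure is close to $\pi_k^{\otimes n}\otimes\gamma$.

### 3.1. Reduction and control of moments

**Lemma S1.** *If $\lambda d^2\to0$ and $M/d^2\to\infty$, then, uniformly over measures $\mu$ on $\Omega$ with finite entropy,*

$$\big|\mathcal F(\mu)/\lambda-\mathcal H(\gamma)-\mathcal G(\mu)\big|\le o_P(1)\,(1+\mathcal G(\mu)).$$

*Proof.* The left side equals $\frac12|\mu(|x|^2)-d|$. The matrix $E=I-d\int\theta\theta^\top d\sigma$ has trace zero, and $\mathbb E|E|^2\le d^2/M\to0$. We have

$$\mu(|x|^2)-d=\mu(x^\top Ex)+d\int\big[\mu((\theta\cdot x)^2)-1\big]\,d\sigma .$$

If $E\neq0$, diagonalization gives $\log\gamma(e^{\pm x^\top Ex/(4|E|)})\le1$. By the Gibbs inequality, the first term is at most $4|E|(\mathcal K(\mu)+1)$ in absolute value.

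Each $\theta_\#\nu$ has second moment one. Writing $\mathcal S=\mathcal S(\mu,\nu)$, the second term is therefore bounded in absolute value by

$$d(2\mathcal S+\mathcal S^2)\le(d\sqrt\lambda+d\lambda)(1+\mathcal S^2/\lambda).\qquad∎$$

**Lemma S2.** *Fix $r\ge1$, $q\in\mathcal P_r$ and $s,C_0>0$, and set*

$$f(x)=e^{-s|x|^2/(2d)}\,\frac1n\sum_{i=1}^nq(x_i).$$

*If $\lambda d^r\to0$ and $M/d^r\to\infty$, then $\sup\{|\mu(f)-\nu(f)|:\mathcal G(\mu)\le C_0n\}=o_P(1)$. If $M=\infty$, then for every $\mu$,*

$$|\mu(f)-\nu(f)|\le C(d^r/n)^{1/2}\,\mathcal S(\mu,\nu).\tag{S2}$$

*Proof.* Let $t=\sqrt{s/d}$ and $\xi\sim\gamma$, and write $q=\sum_{\mathbf v}q_{\mathbf v}x^{\mathbf v}$. Gaussian integration by parts gives $f(x)=\mathbb E[w(\xi)e^{\mathrm it\xi\cdot x}]$, where

$$w(\xi)=\frac1n\sum_{i=1}^n\sum_{\mathbf v}q_{\mathbf v}(\mathrm it)^{-|\mathbf v|}\mathrm{He}_{\mathbf v}(\xi_i).$$

Orthogonality gives $\mathbb E|w|^2\le Cd^r/n$. Hypercontractivity and Cauchy–Schwarz give the same bound for $\mathbb E[|w|^2t^2|\xi|^2]$. With $\theta=\xi/|\xi|$, we have

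$$|(\mu-\nu)(e^{\mathrm it\xi\cdot x})|\le t|\xi|\,\mathcal W_2(\theta_\#\mu,\theta_\#\nu).$$

Cauchy–Schwarz now proves (S2), and with it the lemma for $M=\infty$.

For finite $M$, write $\theta_a=\xi^{(a)}/|\xi^{(a)}|$ with independent $\xi^{(a)}\sim\gamma$. Fix $\varepsilon\in(0,1)$ and put $u=n/\varepsilon$. Define

$$\bar w=w\mathbf 1_{\{|w|\le M/(2u)\}},\qquad f_M(x)=\frac1M\sum_a\mathrm{Re}\big[\bar w(\xi^{(a)})e^{\mathrm it\xi^{(a)}\cdot x}\big],\qquad\bar f=\mathbb Ef_M .$$

Then $\|f-\bar f\|_\infty\le2u\,\mathbb E|w|^2/M\to0$ and $\mathbb E|\nu(f_M-\bar f)|^2\le\mathbb E|w|^2/M\to0$. The argument for (S2) gives $|(\mu-\nu)(f_M)|=O_P(\sqrt{\lambda d^r})$, uniformly on $\{\mathcal G\le C_0n\}$.

It remains to bound $\mu(f_M-\bar f)$. The independent centered summands of $u(f_M-\bar f)(x)$ are bounded by one. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E\,e^{\pm u(f_M-\bar f)(x)}\le\exp(u^2\,\mathbb E|w|^2/M)=e^{o(n)}$$

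uniformly in $x$. Integrate against $\gamma$, then apply Markov's inequality and the Gibbs inequality. With probability at least $1-2\varepsilon$, all $\mu$ with $\mathcal K(\mu)\le C_0n$ satisfy

$$|\mu(f_M-\bar f)|\le\varepsilon\big(C_0+o(1)+\log(1/\varepsilon)\big).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 3.2. From cumulants to Wasserstein distances

We need an Edgeworth-type estimate, in the spirit of Bobkov (2018), that also covers polynomials of Gaussian vectors. Let $\tau=\tau(d)\to0$. Call a centered variable $U$, with variance one and all moments finite, *$\tau$-normal* if there are real numbers $a_l$ with $|a_l|\le C_l\tau^l$ such that

$$\Big|\mathbb Ee^{\mathrm itU}-e^{-t^2/2}\sum_{l<D}a_l(\mathrm it)^l\Big|\le C_D|\tau t|^D\qquad\text{for all }t\in\mathbb R,\ D\ge1. \tag{S3}$$

The bound is automatic for $|\tau t|\ge1$. Comparing Taylor coefficients gives the formal identity

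$$\sum_la_lz^l=\exp\Big(\sum_{l\ge3}\kappa_l(U)z^l/l!\Big). \tag{S4}$$

In particular, each moment of $U$ is bounded. We also use the condition

$$|\mathbb Ee^{\mathrm itU}|\le e^{-c/\tau}\qquad\text{for }|t|\ge\tau^{-1/2}. \tag{S5}$$

**Lemma S3.** *The following variables are $\tau$-normal, provided they are centered and have variance one.*

1. *A Gaussian variable plus $\sum_gu_g\cdot X_g$, where all terms are independent, $\max_g|u_g|\le\tau^3$, and the laws of the $X_g$ belong to a fixed finite set of centered laws with identity covariance and all moments finite. If these laws have densities, (S5) also holds.*
2. *$\omega\cdot Z+\sum_{l=2}^{L}R_l(Z)$, where $L$ is fixed, $Z\sim\gamma$, $|\omega|=1$, and $R_l$ is a polynomial of degree at most $l-1$ with $\|R_l\|_{L^2(\gamma)}\le C\tau^l$.*
3. *A linear combination of two independent $\tau$-normal variables.*

*Proof.* (1) For $|t|\le1/\tau$, the function $\Lambda(t)=t^2/2+\log\mathbb Ee^{\mathrm itU}$ is well defined, since $|tu_g|\le\tau^2$. For $l\ge3$,

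$$|\Lambda^{(l)}(t)|\le C\sum_g|u_g|^l\le C\tau^{3(l-2)}\le C\tau^l .$$

Since $\Lambda,\Lambda',\Lambda''$ vanish at zero, the bound $C\tau^l$ extends to $l=0,1,2$. Hence $|(e^\Lambda)^{(l)}|\le C_l\tau^l$, and Taylor's formula gives (S3).

If $X_g$ has a density, its characteristic function at $u$ has modulus at most $e^{-c\min(|u|^2,1)}$. For $t^2\ge1/\tau$ we have $\min(t^2|u_g|^2,1)\ge|u_g|^2/\tau$, which gives (S5).

(2) Expand $\exp(\mathrm it\sum_lR_l)$ to order $D-1$. By hypercontractivity, the remainder has expectation $O(|\tau t|^D)$. The other terms are multiples of $(\mathrm it)^v\,\mathbb E[Qe^{\mathrm it\omega\cdot Z}]$, where $Q=R_{l_1}\cdots R_{l_v}$. With $b=l_1+\dots+l_v$, we have $\deg Q\le b-v$ and $\|Q\|_2\le C\tau^b$. Moreover,

$$\mathbb E[Qe^{\mathrm it\omega\cdot Z}]=e^{-t^2/2}\sum_{l\le b-v}\frac{(\mathrm it)^l}{l!}\,\mathbb E[Q\,\mathrm{He}_l(\omega\cdot Z)].$$

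Each term is thus $e^{-t^2/2}$ times a polynomial of degree at most $b$ with coefficients $O(\tau^b)$. The total coefficient of $t^l$ is therefore $O(\tau^l)$, and (S3) follows.

(3) Multiply the two expansions. ∎

**Lemma S4.** *If $U$ and $U'$ are $\tau$-normal and satisfy (S5), then for every $D$,*

$$\mathcal W_2^2(U,U')\le C_D\Big(\sum_{l=3}^D|\kappa_l(U)-\kappa_l(U')|^2+\tau^{D/6}\Big).$$

*Proof.* Let $q=\sum_{1\le l<D}a_l\mathrm{He}_l$, and let $P$ be the probability measure proportional to $(1+q\mathbf 1_{\{|q|\le1/2\}})\gamma$. Every $L^p(\gamma)$ norm of $q$ is $O(\tau)$. Hence $dP/d\gamma$ is within $O(\tau^D)$ of $1+q$ in $L^2(\gamma)$, and it takes values in $[1/3,3]$. By (S3) and (S5), the characteristic functions of $U$ and $P$ differ uniformly by $O(\tau^{D/2})$.

Convolve both laws with $\mathcal N(0,\epsilon^2)$. The resulting densities $f_1,f_2$ differ uniformly by $O(\tau^{D/2}/\epsilon)$. Apply the standard bound $\mathcal W_2^2\le2\int x^2|f_1-f_2|$, split the integral at $|x|=1/\epsilon$, and use the bounded fourth moments. With $\epsilon=\tau^{D/12}$, we obtain

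$$\mathcal W_2^2(U,P)\le C(\epsilon^2+\tau^{D/2}\epsilon^{-4})\le C\tau^{D/6}.$$

Define $P'$ in the same way from $U'$. As a bounded perturbation of $\gamma$, it satisfies a logarithmic Sobolev inequality with an absolute constant, and hence Talagrand's inequality (Otto & Villani, 2000). Therefore

$$\mathcal W_2^2(P,P')\le C\,\mathrm{KL}(P|P')\le C\chi^2(P|P')\le C\sum_{l<D}|a_l-a_l'|^2+C\tau^{2D}.$$

By (S4), the $a_l$ are polynomials in the cumulants, and the cumulants are bounded. This concludes the proof. ∎

### 3.3. Two constructions

From now on, $j=k+2$. By Proposition 1, each block can match $\pi$ up to degree $j-1$ with relative entropy close to $J_k$. For large $n$, however, the errors of degree $j$ may add up coherently. Our first construction prevents this.

**Lemma S5.** *Let $\varepsilon>0$, and let $\rho$ be given by Proposition 1(3) in degree $k+1$. There are an integer $\ell$ and a compactly supported law $\rho_\ell$ on $(\mathbb R^m)^\ell$, with a density, such that $\mathcal K(\rho_\ell)\le\ell(J_k+2\varepsilon)$. Moreover, $\rho_\ell$ and $\pi^{\otimes\ell}$ give the same integral to $|x|^j$ and to every polynomial of degree less than $j$.*

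*Proof.* Consider the vector of normalized power sums

$$\Sigma=\ell^{-1/2}\sum_{i\le\ell}\big(x_i^{\mathbf v}-\pi(x^{\mathbf v})\big)_{1\le|\mathbf v|<j}.$$

As $\ell\to\infty$, it converges with all its moments to a nondegenerate Gaussian vector under $\pi^{\otimes\ell}$, and to another one under $\rho^{\otimes\ell}$. Let $\Phi(z)$ list the nonconstant monomials in $z$ of degree less than $j$.

By the interior property, $\lim_\ell\pi^{\otimes\ell}(\Phi(\Sigma))$ is interior to the convex hull of finitely many points $\Phi(z_b)$. This is stable under small perturbations of all the points involved. Take sufficiently small balls $O_b$ around the $z_b$. Then, for large $\ell$, some mixture $\rho_\ell$ of the laws $\rho^{\otimes\ell}(\,\cdot\mid\Sigma\in O_b)$ satisfies

$$\rho_\ell(\Phi(\Sigma))=\pi^{\otimes\ell}(\Phi(\Sigma)).$$

Both laws are exchangeable. By inclusion–exclusion, the symmetrization of a polynomial of degree less than $j$ is a polynomial of degree less than $j$ in $\Sigma$. Also, $|x|^j$ is a polynomial of degree $j/2$ in $\Sigma$. The required integrals therefore agree.

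The conditioning events have probabilities bounded below, so $\rho_\ell\le C\rho^{\otimes\ell}$ with $C$ independent of $\ell$. On the support of $\rho$, $\log(d\rho/d\gamma)$ is a polynomial of degree less than $j$. Hence $\mathcal K(\rho_\ell)\le\log C+\ell\,\mathcal K(\rho)$. Since $J_{k+1}=J_k$, it suffices to take $\ell$ large. ∎

The second construction realizes prescribed cumulant tensors. Only their flattenings need to be small, and their Euclidean norms may be large. We write $\mathrm{He}_l(Z)$ for the Wick tensor power of order $l$, and $B[\cdot]$ for contraction of all indices of $B$ but one.

**Lemma S6.** *Fix $D\ge3$. There are $\tau_0,C>0$, independent of the dimension, with the following property. Let $\tau\le\tau_0$, and let $T_3,\dots,T_D$ be symmetric tensors, with $T_l$ of order $l$ and $\|T_l\|\le\tau^l$. Then there are symmetric tensors $B_2,\dots,B_D$, with $B_l$ of order $l$ and $\|B_l\|\le\tau^l$, such that*

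$$Z+R(Z),\qquad R(Z)=\sum_{l=2}^DB_l[\mathrm{He}_{l-1}(Z)],\quad Z\sim\gamma,$$

*has mean zero, identity covariance and cumulant tensors $T_3,\dots,T_D$. Moreover, $\mathbb E|R(Z)|^2\le C\max_l|T_l|^2$.*

*Proof.* A joint cumulant of Wick products is the sum over connected pairings with no pair inside a single product (Peccati & Taqqu, 2011). It follows that

$$\kappa_l(Z+R)=\mathbf 1_{l=2}\,I+l!\,B_l+N_l(B),\qquad2\le l\le D,$$

where the symmetric tensor $N_l$ is a sum of boundedly many terms with at least two factors $B$. Each term contracts tensors $B_{l_1},\dots,B_{l_v}$ along a connected loopless multigraph with $e\ge1$ edges. Every vertex keeps at least one free index, and $l_1+\dots+l_v=l+2e$. We claim that such a term $Q$ satisfies

$$\|Q\|\le\prod_{b=1}^v\|B_{l_b}\|,\qquad|Q|\le|B_{l_1}|\prod_{b=2}^v\|B_{l_b}\|. \tag{S6}$$

We use the input–output device of Mingo & Speicher (2012). Split the free indices into nonempty sets of inputs and outputs, and order the vertices as follows:

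- first those whose free indices are all inputs, by decreasing distance to the set of vertices with an output;
- then those with both kinds of free index;
- finally those whose free indices are all outputs, by increasing distance to the set of vertices with an input.

Every vertex now has an input or an earlier neighbor, and it has an output or a later neighbor. The flattening of $Q$ is thus a composition of flattenings of the $B_{l_b}$, each tensored with an identity. This proves the first bound.

For the second bound, treat all free indices as outputs and order the vertices by distance from the first one. We start from a vector of norm $|B_{l_1}|$. Every later vertex has an earlier neighbor and an output, so it acts through a flattening. This proves (S6).

Set $T_2=0$ and $t=\max_l|T_l|$. On the compact convex set $\{\|B_l\|\le\tau^l,\ |B_l|\le t\text{ for all }l\}$, (S6) gives $\|N_l\|\le C\tau^{l+2}$ and $|N_l|\le C\tau^2t$. For small $\tau$, the continuous map $B\mapsto((T_l-N_l(B))/l!)_l$ therefore preserves this set. Brouwer's theorem gives a fixed point. Finally, $\mathbb E|R|^2=\sum_l(l-1)!\,|B_l|^2\le Ct^2$. ∎

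### 3.4. The upper bound

**Lemma S7.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there is w.h.p. a measure $\mu$ on $\Omega$ with $\mathcal G(\mu)\le n(J_k+4\varepsilon)$.*

*Proof.* We proceed in six steps. The first five take place on $\mathbb R^d$.

**(1) Groups.** We declare some of the $n$ blocks *ordinary*: all of them in case (a), and all those not reserved in Step 3 in case (b). Arrange the ordinary blocks in independent groups of size $\ell$ with law $\rho_\ell$. Fewer than $\ell$ blocks remain, and each of these forms its own group with law $\rho$.

Let $X_g$ denote group $g$, let $Y_g$ have the law of the same coordinates under $\nu$, and let $\theta_{[g]}$ be the corresponding part of a direction $\theta$. Put

$$\delta_l(\theta)=\sum_g\Delta_{l,g}(\theta_{[g]}),\qquad\Delta_{l,g}(u)=\kappa_l(u\cdot Y_g)-\kappa_l(u\cdot X_g).$$

The form $\Delta_{l,g}$ is homogeneous of degree $l$, and it vanishes for $l<j$. Its spherical mean is zero for odd $l$. For $l=j$, that mean is proportional to $\mathbb E|Y_g|^j-\mathbb E|X_g|^j$, which is zero for every full group by Lemma S5.

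For uniform $\theta$, the $\theta_{[g]}$ have independent uniform directions given their norms, and $\mathbb E|\theta_{[g]}|^{2l}\le Cd^{-l}$. Consequently,

$$|\mathbb E\delta_j|\le Cd^{-j/2},\qquad\mathbb E\delta_l^2\le\begin{cases}Cnd^{-l}&l=j,\ j+1,\\ Cn^2d^{-l}&l\ge j+2.\end{cases} \tag{S7}$$

In particular, $\mathbb E\delta_l^2\le Cnd^{-j}$ for each $l$.

**(2) Case (a).** Complete the groups by an independent Gaussian $x_0$, and call the resulting law $\mu$. Then $\mathcal K(\mu)\le n(J_k+2\varepsilon)$.

Except with probability $Ce^{-cd^{1/3}}$, each of the $n$ blocks of $\theta$ has norm at most $d^{-1/3}$. For such $\theta$, apply Lemmas S3(1) and S4 with $\tau=d^{-1/10}$ and $D=60j$. For the other directions, $\mathcal W_2^2\le4$. By (S7), $\mathbb E\,\mathcal S^2(\mu,\nu)\le Cnd^{-j}$. Hence $\mathcal S^2(\mu,\nu)=o_P(\lambda n)$.

**(3) Case (b): reserved coordinates.** We may assume $\eta\le1$. Put $\tau=d^{-\eta/(3j+6)}$, and fix $D\ge j+2$ such that $\tau^{D/6}\le d^{-A-1}$. We reserve $d'\ge cd$ coordinates and give them the law of

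$$V+s\,(Z+R(Z))+sZ'. \tag{S8}$$

Here $V,Z,Z'$ are independent, $Z$ and $Z'$ are standard Gaussian, and $R$ will come from Lemma S6.

*If $nm\le d/2$*, reserve $x_0$ and take $V=0$, $s=2^{-1/2}$. Comparing $(Z,Z'+R(Z))$ with $(Z,Z')$ and using data processing, the relative entropy of (S8) with respect to $\gamma$ is at most $\frac12\mathbb E|R|^2$.

*If $nm>d/2$*, reserve $\lceil\varepsilon'n\rceil$ blocks. Let $V$ have i.i.d. blocks $V_i$, chosen so that $V_i+\sqrt2sZ_i$ has the moments of $\pi$ up to degree $D$. The moments required of $V_i$ tend to those of $\pi$ as $s\to0$. By the interior property, a finitely supported choice exists for some fixed $s\in(0,1/2)$. The vector (S8) has identity covariance, and its differential entropy is at least that of $sZ'$. Its relative entropy is therefore at most $d'\log(1/s)$. We fix $\varepsilon'>0$ so small that this is at most $\varepsilon n$ for large $d$.

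Let $\mu$ be the product of the laws of the groups, the law of (S8), and a Gaussian on $x_0$ if $x_0$ is not reserved.

**(4) Case (b): interpolation of the errors.** Write the reserved part of $\theta_a$ as $b_a\omega_a$, with $b_a>0$ and $|\omega_a|=1$. Set

$$c_{l,a}=\delta_l(\theta_a)/(sb_a)^l .$$

The $\omega_a$ are independent and uniform on $\mathbb S^{d'-1}$, and they are independent of all the $c_{l,a}$. Each fixed negative moment of $b_a$ is bounded for large $d$. The proof of (S7), conditioning also on $b_a$, shows that (S7) holds with $c_{l,a}$ in place of $\delta_l$.

Moreover, $|c_{j,a}|\le Cb_a^{-j}\max_g|\theta_{a,[g]}|^2$, and every fixed $L^p$ norm of the right side is $O(d^{-2/3})$. Since $M$ is polynomial in $d$, taking $p$ large gives

$$\mathbb E\max_ac_{j,a}^2\le C/d. \tag{S9}$$

Let $\Gamma_l=((\omega_a\cdot\omega_{a'})^l)_{a,a'}$. Let $Q_l$ be the Gegenbauer polynomials of $\mathbb S^{d'-1}$, normalized by $Q_l(1)=1$. Proposition 3 of Ghorbani et al. (2021) implies that, if $M\le(d')^{j-\delta}$ for a fixed $\delta>0$, then

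$$\mathbb E\big\|(Q_j(\omega_a\cdot\omega_{a'}))_{a,a'}-I\big\|\to0 .$$

The monomial $t^j$ is a nonnegative combination of the positive semidefinite kernels $Q_0,\dots,Q_j$, and the coefficient of $Q_j$ tends to one. Hence $\Gamma_j\succeq I/2$ w.h.p. As in Lemma S1, $M/d^2\to\infty$ gives $\|\Gamma_1\|=\|\sum_a\omega_a\omega_a^\top\|\le2M/d'$ w.h.p. The Schur product theorem then yields

$$\Gamma_l\succeq I/2\quad(l\ge j),\qquad\|\Gamma_l\|\le2M/d'\quad(l\ge1).$$

We work on this event, which depends only on the $\omega_a$.

Put $T_l=0$ for $3\le l<j$, and $T_l=\sum_a(\Gamma_l^{-1}c_l)_a\,\omega_a^{\otimes l}$ for $j\le l\le D$. Then $\langle T_l,\omega_a^{\otimes l}\rangle=c_{l,a}$ and $|T_l|^2\le2\sum_ac_{l,a}^2$. By (S7) and $n\le d$,

$$|T_j|^2=O_P(nd^{-\eta}),\qquad|T_{j+1}|^2=O_P(d^{-\eta}),\qquad|T_l|^2=O_P(d^{-\eta-(l-j-2)})\quad(l\ge j+2). \tag{S10}$$

This gives $\|T_l\|\le\tau^l$ w.h.p. for $l>j$.

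For $l=j$, the Euclidean norm may be large, so we use independence. Write

$$T_j=\sum_ac_{j,a}T^{(a)},\qquad T^{(a)}=\sum_{a'}(\Gamma_j^{-1})_{aa'}\,\omega_{a'}^{\otimes j},\qquad|T^{(a)}|^2\le2 .$$

The mean of the $c_{j,a}$ contributes a tensor of squared Euclidean norm at most $CMd^{-j}\le Cd^{-\eta}$. For the centered part, fix a flattening with $v$ row indices, $1\le v<j$. For every unit vector $u$,

$$\sum_a|T^{(a)\top}u|^2\le4\sum_a\langle u,\omega_a^{\otimes v}\rangle^2\le4\|\Gamma_v\|\le CM/d,$$

and the same holds for the transposed flattening.

Theorem I of Tropp (2015) states that independent centered $d_1\times d_2$ matrices $S_a$ satisfy

$$\mathbb E\Big\|\sum_aS_a\Big\|^2\le CL\max\Big(\Big\|\sum_a\mathbb ES_aS_a^\top\Big\|,\Big\|\sum_a\mathbb ES_a^\top S_a\Big\|\Big)+CL^2\,\mathbb E\max_a\|S_a\|^2,$$

where $L=\log(d_1+d_2)$. Apply it conditionally on the $\omega_a$, with $S_a=(c_{j,a}-\mathbb Ec_{j,a})T^{(a)}$. The first maximum is at most $Cnd^{-j}M/d\le Cd^{-\eta}$, and (S9) controls the last term. Thus $\|T_j\|=O_P(d^{-\eta/2}\log d)$, which is at most $\tau^j$ w.h.p.

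We can now take $R$ from Lemma S6. By (S10), $\mathbb E_Z|R|^2=o_P(n)$. In both situations of Step 3, we therefore have $\mathcal K(\mu)\le n(J_k+3\varepsilon)$ w.h.p.

**(5) Case (b): the loss.** For every $a$ and $3\le l\le D$,

$$\kappa_l(\theta_{a\#}\mu)=\kappa_l(\theta_{a\#}\nu)-\delta_l(\theta_a)+(sb_a)^l\langle T_l,\omega_a^{\otimes l}\rangle=\kappa_l(\theta_{a\#}\nu).$$

W.h.p., simultaneously for all $a$, we have $b_a\ge c$ and each of the $n$ blocks of $\theta_a$ has norm at most $d^{-1/3}=o(\tau^3)$. Also, $\|\omega_a\cdot B_l[\mathrm{He}_{l-1}]\|_2\le C\|B_l\|\le C\tau^l$. By Lemma S3, both projections are then $\tau$-normal. Condition (S5) holds for $\nu$ by Lemma S3(1), and for $\mu$ because of the term $sZ'$. Lemma S4 gives

$$\mathcal S^2(\mu,\nu)\le C\tau^{D/6}\le C\lambda/d .$$

**(6) Restriction to $\Omega$.** In both cases, $\mu(|x|^p)\le C_pd^{p/2}$ for every $p\ge2$, by Minkowski's inequality and hypercontractivity. Let $\mu'=\mu(\cdot\mid\Omega)$. Then $\mu(\Omega^c)$ and $\mathcal W_2(\mu,\mu')$ decay faster than any power of $d$, whereas $\lambda$ is bounded below by a power of $d$. Hence $\mathcal S^2(\mu',\nu)=o_P(\lambda n)$.

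Splitting the entropy integral between $\Omega$ and its complement gives $\mu(\Omega)\mathcal K(\mu')\le\mathcal K(\mu)+o(1)$. So $\mu'$ has the required property. ∎

### 3.5. Conclusion of the proof

Lemmas S1 and S7 give

$$\mathcal G(\mu^\star)\le n\,(J_k+o_P(1)). \tag{S11}$$

Write $\pi_k=e^p\gamma$, so that $\pi(p)=J_k$. For $L>0$, define

$$p_L=\max(p,-L),\qquad z_L=\gamma(e^{p_L})\le1+e^{-L},\qquad\pi_{k,L}=e^{p_L}\gamma/z_L .$$

Since $\pi_{k,L}\ge\pi_k/z_L$, we have $\|\pi_{k,L}-\pi_k\|_{\rm TV}\le e^{-L}$.

Let $f$ be the function of Lemma S2 with $q=p+L$. Its exponential factor lies in $[0,1]$, so $\frac1n\sum_ip_L(x_i)\ge f(x)-L$. Using $1-e^{-y}\le y$, we also have $|\nu(f)-J_k-L|\le C_Ls$. By Lemma S2 and (S11),

$$\frac1n\sum_{i=1}^n\mu^\star(p_L(x_i))\ge J_k-C_Ls-o_P(1).$$

Since $s>0$ is arbitrary, we obtain

$$\begin{aligned}\mathrm{KL}\big(\mu^\star\,\big|\,\pi_{k,L}^{\otimes n}\otimes\gamma\big)+\frac{\mathcal S^2(\mu^\star,\nu)}{2\lambda}&=\mathcal G(\mu^\star)-\sum_{i=1}^n\mu^\star(p_L(x_i))+n\log z_L\\&\le n\,(e^{-L}+o_P(1)).\end{aligned}$$

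Marton's inequality (Marton, 1986) states that $\bar{\mathsf d}(P,Q)^2\le\mathrm{KL}(P|Q)/(2n+2)$ whenever $Q$ is a product over the $n+1$ parts. Hence

$$\bar{\mathsf d}\big(\mu^\star,\pi_k^{\otimes n}\otimes\gamma\big)\le e^{-L/2}+e^{-L}+o_P(1).$$

Letting $L\to\infty$ proves both assertions of Theorem 1. ∎

Only (S11) was used about $\mu^\star$, so the proof covers approximate minimizers. Replacing $\nu$ by $\hat\nu$, with $\mathcal S^2(\hat\nu,\nu)=o_P(\lambda n)$, changes $\mathcal F/\lambda$ by at most $o_P(1)(n+\mathcal G)$, by the triangle inequality. Thus (S11) holds in that case as well.

## 4. Proof of Corollary 1

Let $k<k^\star$ be even, and let $p\in\mathcal P_k$ satisfy $\gamma(e^p)=1$. If $k<r$, then $\pi(p)=\gamma(p)$. Otherwise $k=r\ge4$ and $\Delta>0$. Integrability then forces the coefficient of $x^r$ in $p$ to be nonpositive, so $\pi(p)\le\gamma(p)$. In both cases $\pi(p)\le0$ by Jensen's inequality. Hence $J_k=0$ and $\pi_k=\gamma$.

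For $k\ge k^\star$, there is a nonnegative $q\in\mathcal P_k$ with $\pi(q)<\gamma(q)$. If $k^\star=r$, take $q=x^r$. Otherwise take $q=\epsilon x^{k^\star}-\mathrm{sign}(\Delta)x^r+C_\epsilon$, with $\epsilon$ small and $C_\epsilon$ large. The function $t\mapsto-t\pi(q)-\log\gamma(e^{-tq})$ has positive right derivative at zero. Hence $J_k>0$ and $\pi_k\ne\gamma$.

Since $\bar{\mathsf d}(\pi_k^{\otimes n}\otimes\gamma,\gamma)\ge\frac12\|\pi_k-\gamma\|_{\rm TV}$, parts 1 and 2 follow from Theorem 1.

For part 3, apply (S2) with $\mu=\gamma$ and $q=x^r$. Its left side is at least $|\Delta|-Cs$. Fixing $s$ small gives $\mathcal S^2(\gamma,\nu)\ge cnd^{-r}$. Theorem 1 gives $\mathcal S^2(\mu^\star,\nu)=o(nd^{-\alpha})$, which completes the proof. ∎
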